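# An Almost-Everywhere Invertible Kolmogorov Superposition with Fixed Weights and Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kolmogorov's theorem computes a function of $n$ variables from one-variable functions and addition, using $2n+1$ hidden variables. We show that an invertible transformation of the unit cube can be computed from the same ingredients in place, with $n$ variables and with every step invertible. The one-variable functions are measurable, addition is modulo 1, and equality holds almost everywhere. Specifically, every Borel bijection of the cube that preserves null sets in both directions is computed exactly by a network of width $n$ with fixed weights 0 and 1 and bijective activations. The depth is an absolute constant. If the transformation preserves volume, then so does every activation. For volume-preserving transformations and addition without carries, a bounded number of additive coupling layers suffices. The proof rests on small cancellation theory.*

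**Keywords**—Superpositions, Kolmogorov, Invertible neural networks, Measure-preserving transformations, Small cancellation.

## 1. INTRODUCTION

By the theorem of Kolmogorov (1957), each continuous function on the $n$-dimensional unit cube has the form

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q(y_q),\qquad y_q=\sum_{p=1}^n\psi_{pq}(x_p),$$

where the $\psi_{pq}$ do not depend on $f$. Hecht-Nielsen (1987) read this formula as a neural network. Sprecher (1996) proposed a numerical implementation of its hidden layer, later corrected by Köppen (2002) and Braun and Griebel (2009). His inner function spreads out the digits of each $x_p$, so that one sum $y_q$ can distinguish all points of a grid. Schmidt-Hieber (2021) uses the same principle with a discontinuous inner function.

Such an implementation needs empty storage of two kinds: additional variables, and vacant places between digits. A reversible computation of a transformation $T$ of the cube may have neither. If there are only $n$ variables and each step preserves volume, then all digits remain independent and uniformly distributed throughout. We ask whether one-variable functions and addition still suffice, with a bounded number of steps. On finite grids they do not (Section 3).

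Invertible networks built from coupling layers (Dinh et al., 2014) are known to approximate diffeomorphisms (Teshima et al., 2020) and smooth volume-preserving maps (Zhu et al., 2022). In those theorems the depth is allowed to depend on the target and on the accuracy. The closest exact result is due to Abért and Keleti (2002): every permutation of the plane is a composition of 209 maps $(x,y+f(x))$ and $(x+g(y),y)$. Their functions $f$ and $g$ are arbitrary and need not be measurable.

This paper gives an exact representation, almost everywhere, by measurable functions. Its depth depends neither on $T$ nor on $n$, and its weights are fixed. The corresponding question for homeomorphisms and continuous activations is not settled here.

The main difficulty is to pass from approximation to equality. In Kolmogorov's formula, successive corrections are simply added to the functions $\Phi_q$. In a composition, a correction must be inserted into layers that are already performing a coarser computation, and these layers scramble the grid cells. We leave the coarse computation untouched and let it copy the current cell address into the low-order digits nineteen times. The desired correction becomes a system of equations in a group, with one equation for each cell. Because distinct cells have distinct addresses, the system satisfies a small cancellation condition and has a solution. Separation of grid points, the subject of Sprecher's Lemma 2, thus takes on an algebraic role.

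## 2. MAIN RESULTS

Let $n\ge2$, let $\mathscr E=[0,1)$ with addition modulo 1, and let $\lambda$ be Lebesgue measure. Maps that agree almost everywhere are identified. A Borel bijection is *nonsingular* if it and its inverse send null sets to null sets. It is an *automorphism* if it preserves $\lambda$. Write $G$ for the group of automorphisms of $\mathscr E^n$, and put

$$A(x)=(x_1+\dots+x_n,\;x_2,\dots,x_n),\qquad A^{\top}(x)=(x_1,\;x_2+x_1,\dots,x_n+x_1).$$

**THEOREM 1.** *There are an absolute constant $K$ and a sequence $A_1,\dots,A_K$ of the symbols $A,A^\top$ with the following property. For every $n\ge2$, every nonsingular bijection $T$ of $\mathscr E^n$ satisfies, almost everywhere,*

$$T=S_KA_KS_{K-1}\cdots S_1A_1S_0,\qquad S_k(x)=\big(\sigma_{k1}(x_1),\dots,\sigma_{kn}(x_n)\big),\tag{1}$$

*where the $\sigma_{kp}$ are nonsingular bijections of $\mathscr E$. If $T\in G$, all the $\sigma_{kp}$ can be taken to be automorphisms.*

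The proof gives $K=45504$, and $K=5688$ suffices for $T\in G$. We have not tried to reduce these numbers. As in Kolmogorov's theorem, most of the network can be fixed in advance.

**COROLLARY 1.** *Let $L=2K+2$. For each $n\ge2$ there are fixed volume-preserving networks $W_0,\dots,W_L$ of the form (1) such that every nonsingular bijection of $\mathscr E^n$ equals $W_L\hat\sigma_LW_{L-1}\cdots\hat\sigma_1W_0$ almost everywhere. Here $\hat\sigma_k$ applies a nonsingular bijection $\sigma_k$ to $x_1$ alone.*

Thus the number of one-variable functions that depend on $T$ is independent of $n$.

We work with three types of layers:

$$\begin{aligned}
&\text{(H)}&&x_1\leftarrow x_1+\psi_2(x_2)+\dots+\psi_n(x_n);\\
&\text{(O)}&&x_p\leftarrow x_p+\Phi_p(x_1),\quad p=2,\dots,n;\\
&\text{(S)}&&x_p\leftarrow\sigma_p(x_p),\quad p=1,\dots,n.
\end{aligned}$$

The $\psi_p$ and $\Phi_p$ are Borel maps of $\mathscr E$ into itself, and the $\sigma_p$ are automorphisms. Each layer belongs to $G$, and its inverse has the same type.

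Fix a base $\gamma\ge2$. Up to null sets, $\mathscr E$ is also the group of sequences of base-$\gamma$ digits under addition without carries.

**THEOREM 2.** *For addition without carries, every $T\in G$ is almost everywhere a composition of at most $3356$ layers of types* (H) *and* (O).

The layers (H) form an abelian group, and so do the layers (O). Theorem 2 says that these two groups generate $G$ in a bounded number of steps.

We prove the two theorems together, using two systems.

* *System I* has addition modulo 1 and all three types of layers, with $\Phi_2=\dots=\Phi_n$ in (O).
* *System II* has addition without carries and the layers (H) and (O).

In System I, $|x-y|$ is the distance on the circle. In System II it is $\gamma^{-k}$, where $k$ is the number of initial digits on which $x$ and $y$ agree. On $\mathscr E^n$ we take the maximum over the coordinates. For maps we put

$$d(U,V)=\int|Ux-Vx|\,d\lambda(x).$$

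A *pattern* is a finite sequence of layer types, listed in order of application. A *word* $w$ is a choice of functions for a pattern, and $F(w)\in G$ is the resulting composition. The distance between two words of the same pattern is the largest $d$-distance between corresponding functions $\psi_p,\Phi_p,\sigma_p,\sigma_p^{-1}$.

**LEMMA 1.** *There is a pattern $\mathbf D$ whose compositions are dense in $G$. In System I it is* S H O H S O H O S. *In System II it has length $26$.*

The next lemma solves the equations mentioned in the introduction. Write $\tau_b$ for translation of $\mathscr E^n$ by $b$.

**LEMMA 2.** *Let $C$ be a finite set, let $B$ be a finite subgroup of $\mathscr E^n$, and let $b_1,\dots,b_{19}:C\to B\setminus\{0\}$ be injective. As $\theta_0,\dots,\theta_{19}$ range over $G$, the families*

$$\big(\theta_{19}\,\tau_{b_{19}(u)}\,\theta_{18}\cdots\theta_1\,\tau_{b_1(u)}\,\theta_0\big)_{u\in C}\tag{2}$$

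*are dense in $G^C$.*

From now on $N,M,P,R$ denote powers of $\gamma$ greater than 1. Let $Z_N$ be the group of base-$N$ digits, with the addition induced by the system in use, and let $C=Z_N^n$. Write $x=(u,z)$ when $x=(u+z)/N$ with $u\in C$ and $z\in\mathscr E^n$. The points with a given $u$ form the *cell* $Q_u$.

A permutation $\pi$ of $C$ defines the *cell permutation* $T_\pi(u,z)=(\pi u,z)$. The automorphisms $(u,z)\mapsto(u,g_uz)$, with $g_u\in G$, form the group $G_N$ of automorphisms that preserve every cell.

A word has *level $N$* if its functions $\psi_p,\Phi_p$ depend only on the first base-$N$ digit and take values in $\{0,1/N,\dots,(N-1)/N\}$, and its functions $\sigma_p$ merely permute the values of that digit. Its composition is then a cell permutation.

Let $\mathbf B$ be the pattern consisting of $\mathbf D$ followed by nineteen copies of H O $\mathbf D$. In System I we add one layer (S) at each end.

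**LEMMA 3.** *Let $w$ be a word of pattern $\mathbf B$ and level $N$, and let $g\in G_N$. Then $F(w)g$ is a limit of compositions $F(w')$, where $w'$ has pattern $\mathbf B$ and lies within $1/N$ of $w$.*

## 3. THE CASE $n=2$

For $n=2$ the nine layers of Lemma 1 can be displayed in full. Let $d_p$ be the first base-$N$ digit of $x_p$, and let $c_p$ be a digit farther to the right. Suppose that $\pi(u_1,u_2)=(v_1,v_2)$. Table 1 shows the computation when no carry interferes. The initial contents $\alpha,\beta$ of $c_1,c_2$ are arbitrary.

**TABLE 1. Computation of a Cell Permutation**

| Layer | $d_1$ | $c_1$ | $d_2$ | $c_2$ |
|---|---|---|---|---|
| input | $u_1$ | $\alpha$ | $u_2$ | $\beta$ |
| S | $u_1$ | $\alpha$ | $\beta$ | $u_2$ |
| H | $u_1$ | $\alpha+u_2$ | $\beta$ | $u_2$ |
| O | $u_1$ | $\alpha+u_2$ | $\beta$ | $-\alpha$ |
| H | $u_1$ | $u_2$ | $\beta$ | $-\alpha$ |
| S | $v_1$ | $v_2$ | $\beta$ | $-\alpha$ |
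| O | $v_1$ | $v_2$ | $\beta$ | $v_2-\alpha$ |
| H | $v_1$ | $\alpha$ | $\beta$ | $v_2-\alpha$ |
| O | $v_1$ | $\alpha$ | $\beta$ | $v_2$ |
| S | $v_1$ | $\alpha$ | $v_2$ | $\beta$ |

The use of occupied storage in this way is familiar from Ben-Or and Cleve (1992) and Buhrman et al. (2014).

The additional digits are indispensable. If (1) is evaluated on the grid of mesh $1/N$, with activations that permute the $N$ grid values, it produces at most $(N!)^{2(K+1)}$ of the $(N^2)!$ permutations. To produce them all, $K$ would have to grow at least linearly in $N$. In dimension $n$ the same count requires depth of order $N^{n-1}$.

## 4. CONTINUITY OF THE ONE-VARIABLE FUNCTIONS

A continuous measure-preserving bijection of the circle has the form $x\mapsto\pm x+c$. With such activations, (1) is affine. Discontinuous activations are therefore unavoidable in the volume-preserving part of Theorem 1.

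For approximation, smooth functions suffice at a small fixed depth.

**COROLLARY 2.** *Let addition be modulo 1. For every $T\in G$ and $\varepsilon>0$ there is a composition $V$ of $26$ layers* (H) *and* (O), *with infinitely differentiable circle maps $\psi_p$ and $\Phi_p$, such that $d(V,T)<\varepsilon$.*

Here the $\Phi_p$ need not be equal. Each such $V$ is a volume-preserving diffeomorphism of the torus.

## 5. PROOFS

We use the following standard facts (Halmos, 1956; Kechris, 2010). They also hold in dimension 1.

(a) The metric $d$ induces the weak topology, in which $G$ is a topological group. The metric $\max\{d(U,V),d(U^{-1},V^{-1})\}$ is complete and induces the same topology.

(b) The cell permutations, taken over all levels $N$, are dense in $G$.

(c) Borel sets of equal measure in standard nonatomic probability spaces are isomorphic as measure spaces. By matching fundamental domains, it follows that any two free measure-preserving actions of a finite group on such spaces are isomorphic.

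Consequently, the words of a given pattern form a complete metric space on which $F$ is continuous. Words of finite level are dense in it, and a word of level $N$ also has every higher level.

*Proof of Lemma 1.* By (b), it suffices to do the following for every $N$ and $\pi$: find words that send $x\in Q_u$ into $Q_{\pi u}$ for all $x$ outside a set of arbitrarily small measure $\eta$. Such a composition lies within $1/N+\eta$ of $T_\pi$, and a given cell permutation can be regarded as having arbitrarily high level.

Let $d_p$ be the first base-$N$ digit of $x_p$. We reserve further digit places as storage. Suppose $s$ and $t$ are places of the same base, one in $x_1$ and the other in another coordinate. The three instructions

$$t\leftarrow t+s,\qquad s\leftarrow s-t,\qquad t\leftarrow t+s\tag{3}$$

put the old content of $s$ into $t$. We denote them by $s\Rightarrow t$.

*System I.* Reserve base-$N$ places $c_q[2],\dots,c_q[n]$ in each $x_q$. Precede each of them by an unused base-$R$ digit, called its guard. To add prescribed amounts modulo $N$ to reserved places, add the number having those amounts as its digits. Unless a guard equals $R-1$, the guards absorb all carries. Every layer preserves $\lambda$, so the probability of failure in any one layer is at most $n^2/R$.

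Perform the following steps, each simultaneously for $p=2,\dots,n$.

1. Exchange $d_p$ and $c_p[p]$, by a layer S.
2. Perform $c_p[p]\Rightarrow c_1[p]$, by layers H O H.
3. Apply $\pi$ to $(d_1,c_1[2],\dots,c_1[n])$, by a layer S.
4. Perform $c_1[p]\Rightarrow c_p[p]$, by layers O H O.
5. Exchange $d_p$ and $c_p[p]$, by a layer S.

In a layer (O), the amount intended for $c_p[p]$ is added to $c_q[p]$ for every $q\ge2$. This is harmless and makes all the $\Phi_q$ equal. The total probability of failure tends to zero as $R\to\infty$.

*System II.* Let $W=Z_P^{\,C}$. For $\omega\in W$ let $a(\omega)\in C$ be the position of its largest entry, with ties broken by a fixed rule. For $e\in C$ define an additive bijection $L_e$ of $W$ by

$$(L_e\omega)\big(\pi(v+e)-e\big)=\omega(v),\qquad v\in C.$$

If the largest entry of $\omega$ is unique, then

$$a(L_e\omega)=\pi\big(a(\omega)+e\big)-e.\tag{4}$$

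Reserve places for $c\in C$ and $\omega\in W$ in $x_1$, and for $c'\in C$ and $\omega'\in W$ in $x_2$. Let $\omega_0$ be the initial content of $\omega'$. Proceed as follows.

1. Perform $d_1\Rightarrow c'[1]$. Then simultaneously perform $c'[1]\Rightarrow c[1]$ and $d_p\Rightarrow c[p]$ for $p\ge2$. Now $c=u$.
2. Put $c\leftarrow c-a(\omega')$. Now $c=e$, where $e=u-a(\omega_0)$.
3. Perform, in order,
$$c\Rightarrow c',\quad \omega\leftarrow\omega+L_{c'}\omega',\quad c'\Rightarrow c,\quad \omega'\leftarrow\omega'-L_c^{-1}\omega,\quad c\Rightarrow c',\quad \omega\leftarrow\omega+L_{c'}\omega'.$$
Now $c'=e$ and $\omega=L_e\omega_0$.
4. Put $c'\leftarrow c'+a(\omega)$. By (4), $c'=\pi u$.
5. Simultaneously perform $c'[1]\Rightarrow d_1$ and $c'[p]\Rightarrow c[p]$ for $p\ge2$. Then perform $c[p]\Rightarrow d_p$ for $p\ge2$.

This takes $6+1+12+1+6=26$ layers. It can fail only if $\omega_0$ has two equal entries, which has probability at most $|C|^2/P$. Let $P\to\infty$. ∎

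*Proof of Corollary 2.* Run the 26-layer program with addition modulo 1, placing a guard before each reserved place as in System I. Its compositions are again dense in $G$. Smooth circle maps are $d$-dense among Borel maps, and $F$ is continuous. ∎

*Proof of Lemma 2.* We recall a theorem on free products (Lyndon & Schupp, 1977, Chapter V, Section 9). The *letters* of an element of a free product are the terms of its normal form. Let $\mathcal R$ consist of all cyclic rotations of certain cyclically reduced relators and of their inverses. A rotation is allowed to split one letter between the two ends. A *piece* is a common initial segment of two distinct members of $\mathcal R$, where the last letter of the segment may be only part of a letter.

The theorem states the following. Suppose every $r\in\mathcal R$ has more than six letters, and every piece that begins $r$ has fewer than one sixth as many letters as $r$. Then each free factor embeds in the quotient by the relators.

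Let $(g_u)\in G^C$ be given. By (b) we may assume that all the $g_u$ are cell permutations of one level $M$, which may be as large as we please. Let $\Lambda$ be the symmetric group of $Z_M^n$, and let $h_u\in\Lambda$ correspond to $g_u$. Choose any free measure-preserving action $z\mapsto h\cdot z$ of $\Lambda$ on $\mathscr E^n$. In level-$M$ coordinates,

$$h(v,z)=(hv,\;h\cdot z)\tag{5}$$

is another free action, and in it $h_u$ lies within $1/M$ of $g_u$.

Let $B_1,\dots,B_{19}$ be copies of $B$, and regard $b_j(u)$ as an element of $B_j$. Define

$$\Gamma=(\Lambda*B_1*\dots*B_{19})\big/\big\langle\!\big\langle\, h_u^{-1}\,b_{19}(u)\cdots b_1(u):u\in C\,\big\rangle\!\big\rangle .\tag{6}$$

Each relator has 19 or 20 letters, at most one from each factor.

Suppose that two members of $\mathcal R$ have the same first three letters. The second and third of these are unsplit. The factors to which they belong determine the direction of the cyclic order, and hence whether we have a rotated relator or a rotated inverse. At least one of the two letters lies in some $B_j$, and it determines $u$ because $b_j$ is injective. The first letter then determines the rotation, including any splitting. So the two members coincide.

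It follows that a piece has at most three letters. Since $3<19/6$, the groups $\Lambda$ and $B_j$ embed in $\Gamma$.

The countable group $\Gamma$ acts freely, up to null sets, on $[0,1]^\Gamma$ by shifts. By (c) we can transfer this action to $\mathscr E^n$ so that $\Lambda$ acts by (5). Again by (c), there are $\kappa_j\in G$ such that each $b\in B_j$ acts as $\kappa_j^{-1}\tau_b\kappa_j$. Put

$$\theta_0=\kappa_1,\qquad\theta_j=\kappa_{j+1}\kappa_j^{-1}\quad(1\le j\le18),\qquad\theta_{19}=\kappa_{19}^{-1}.$$

By the relations (6), the family (2) is the action of $(h_u)$. It therefore lies within $1/M$ of $(g_u)$. ∎

*Proof of Lemma 3.* Write $F(w)=T_\pi$ and $g(u,z)=(u,g_uz)$.

*System II.* Addition acts separately on $u$ and on $z$. We keep the first base-$N$ digit of each value of $\psi_p$ and $\Phi_p$, and we choose the remaining digits freely. This moves $w$ by at most $1/N$ and does not affect the evolution of $u$.

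In the twenty copies of $\mathbf D$, let the new digits depend only on $z$. These copies then act on $z$ by maps $\theta_0,\dots,\theta_{19}$ that do not depend on $u$. By Lemma 1, each can be chosen from a dense subset of $G$.

Consider the $j$th pair H O between these copies. Let $v\in C$ be the current cell just after its layer (H). This layer does not change $v_2,\dots,v_n$, so it can read them. We make it add

$$N^{-n}+\sum_{p=2}^nN^{-(p-1)}v_p\tag{7}$$

to $z_1$. The layer (O) can read $v_1$, and we make it add $v_1/N$ to each of $z_2,\dots,z_n$.

The pair thus translates $z$ by a nonzero vector $b_j(u)$. This vector lies in the finite group $B$ of points whose coordinates are multiples of $N^{-n}$. It determines $v$, and $v$ is a bijective function of the initial cell $u$. Hence $b_j$ is injective.

The modified word computes

$$(u,z)\mapsto(\pi u,\;V_uz),\tag{8}$$

where $(V_u)$ is the family (2). By Lemma 2 and the continuity of multiplication, $(V_u)$ can be made arbitrarily close to $(g_u)$.

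*System I.* Here we must prevent carries from $z$ into $u$. Let $E_R$ be the layer (S) that keeps $u$ and exchanges the first two base-$R$ digits of each $z_p$. Compose each of the two end layers of $w$ with $E_R$.

Between the end layers, use coordinates $(u,s,\tilde z)$ defined by

$$x=\frac1N\Big(u+\frac{s+\tilde z}{R}\Big),\qquad s\in\{0,\dots,R-1\}^n.$$

On entry, $\tilde z$ is obtained from $z$ by deleting the second base-$R$ digit of each coordinate.

Now carry out the preceding construction on $\tilde z$. An amount $t\in[0,1)$ intended for $\tilde z_p$ is added to $x_p$ as $t/(NR)$. A layer (S) within $\mathbf D$ acts on $u$ as it did in $w$, fixes $s$, and acts on $\tilde z$ as required. The functions in each layer (O) remain equal to one another. The new word lies within $1/N$ of $w$.

An addition can overflow into $u$ only if some $s_p>R-n$. This has probability at most $n^2/R$ in each layer. Outside a set of measure $O(n^2/R)$, the output therefore lies in $Q_{\pi u}$, and its low-order part lies within $1/R$ of $V_u\tilde z$.

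Keep the $V_u$ fixed and let $R\to\infty$. The variable $\tilde z$ is uniformly distributed and $|\tilde z-z|\le1/R$. Approximating $V_u$ in the metric $d$ by a continuous map shows that $\int|V_u\tilde z-V_uz|\,dz\to0$. So the compositions converge to (8), and we conclude as before. ∎

Lemma 3 supplies only corrections that preserve the cells. To obtain an open set of corrections, let $\mathbf P$ be the pattern $\mathbf B\,\mathbf J\,\mathbf B\,\mathbf J\,\mathbf B$, where $\mathbf J$ is S in System I and H O in System II.

**LEMMA 4.** *The compositions of pattern $\mathbf P$ are dense in $G$. For every nonempty open set $\mathcal U$ of words of this pattern, the closure of $F(\mathcal U)$ has nonempty interior.*

*Proof of Lemma 4.* The first statement follows from Lemma 1 by making all other layers trivial.

For the second, choose $\varepsilon>0$ and a word of level $N>1/\varepsilon$ whose $2\varepsilon$-neighborhood lies in $\mathcal U$. For $T\in G$ define the matrix

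$$m(T)_{uv}=\lambda(TQ_u\cap Q_v).$$

It depends continuously on $T$, and all its row and column sums equal $N^{-n}$. Moreover,

$$m(T')=m(T)\quad\text{implies}\quad T'\in G_NTG_N.\tag{9}$$

Indeed, by (c) some $g\in G_N$ sends every $Q_u\cap T'^{-1}Q_v$ onto $Q_u\cap T^{-1}Q_v$, and then $T'(Tg)^{-1}\in G_N$.

We first change each of the two parts $\mathbf J$ by less than $\varepsilon$, so that all entries of its matrix become positive. Let $e:\mathscr E\to Z_N$ vanish outside a set of measure less than $\varepsilon$ and take every value on a set of positive measure.

* In System I, add $e(z_p)$ to the first digit of $\sigma_p(x_p)$.
* In System II, add $e(z_2)$ to the first digit of $\psi_2(x_2)$. Add a similar function of $z_1$, with values in $Z_N^{n-1}$, to the first digits of $\Phi_2(x_1),\dots,\Phi_n(x_1)$.

In both systems $z$ is unchanged and its coordinates are independent. Hence every passage from one cell to another has positive probability.

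Apply Lemma 3 to the three parts $\mathbf B$. Cell permutations normalize $G_N$, so the closure of $F(\mathcal U)$ contains a set

$$G_N\,T_2\,G_N\,T_1\,G_N,\tag{10}$$

where $m(T_1)$ and $m(T_2)$ have positive entries.

The sets $X_u=Q_0\cap T_1Q_u$ partition $Q_0$ into parts of positive measure, and so do the sets $Y_v=Q_0\cap T_2^{-1}Q_v$. For an automorphism $g$ supported in $Q_0$,

$$m(T_2gT_1)_{uv}=m^0_{uv}+\lambda(gX_u\cap Y_v),$$

where $m^0$ does not depend on $g$. By (c), the last term can be any nonnegative matrix with row sums $\lambda(X_u)$ and column sums $\lambda(Y_v)$.

Choose $g_0$ for which this term is the positive matrix $N^n\lambda(X_u)\lambda(Y_v)$. Every sufficiently small perturbation of it with zero row and column sums is also attained. Thus every $T$ close to $T_2g_0T_1$ has the same matrix as some $T_2gT_1$. By (9), it belongs to (10). ∎

Equality is obtained from the following variant of the category argument of Pettis (1950).

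**LEMMA 5.** *Let $F$ be a continuous map from a complete metric space $\mathcal W$ to a Hausdorff topological group. Suppose that $F$ has dense image and that the image of every nonempty open set is somewhere dense. Then every element $T$ of the group equals $F(w')^{-1}F(w)$ for some $w,w'\in\mathcal W$.*

*Proof of Lemma 5.* Let $I(\mathcal U)$ be the interior of the closure of $F(\mathcal U)$. Call a pair of open sets $(\mathcal U,\mathcal V)$ *linked* if $\Omega=I(\mathcal U)\cap I(\mathcal V)T$ is nonempty. The pair $(\mathcal W,\mathcal W)$ is linked.

For a linked pair, $\mathcal U\cap F^{-1}(\Omega)$ is nonempty and open. Choose an arbitrarily small open ball $\mathcal U'$ whose closure lies in it. The nonempty open set $I(\mathcal U')$ lies in the closure of $\Omega$, so it meets $\Omega$. Hence $(\mathcal U',\mathcal V)$ is linked. We can shrink $\mathcal V$ in the same way.

Alternating these steps gives linked pairs that shrink to points $w,w'$. If $F(w)\ne F(w')T$, then eventually $F(\mathcal U)$ and $F(\mathcal V)T$ lie in disjoint open sets. The interiors of their closures are then disjoint, a contradiction. ∎

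*Proof of Theorem 2.* Apply Lemmas 4 and 5 in System II. The pattern $\mathbf B$ has $20\cdot26+38=558$ layers, and $\mathbf P$ has $1678$. So $F(w')^{-1}F(w)$ has $3356$. ∎

For Theorem 1 it remains to replace the functions $\psi_p$ and $\Phi_p$ by bijections, and to allow changes of volume. One lemma serves both purposes. A finite relative of it is the theorem of Hall (1952) on differences of permutations of an abelian group.

**LEMMA 6.** *Let addition be modulo 1 and let $r\ge1$. Every Borel map $\Phi:\mathscr E^r\to\mathscr E^r$ is almost everywhere a pointwise sum of six automorphisms.*

*Proof of Lemma 6.* Consider the map $(U_1,U_2,U_3)\mapsto U_1+U_2+U_3$ from triples of automorphisms to the additive group of Borel maps, with the metric $d$. The negative of an automorphism is an automorphism, so it suffices to verify the hypotheses of Lemma 5.

Suppose that $x,Y_1,Y_2,Y_3$ are random points, each uniformly distributed on $\mathscr E^r$, with $Y_1+Y_2+Y_3=\Phi(x)$. Divide each level-$M$ cell $Q_{v_0}$ into sets indexed by $(v_1,v_2,v_3)$, with measures

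$$\Pr(x\in Q_{v_0},\ Y_1\in Q_{v_1},\ Y_2\in Q_{v_2},\ Y_3\in Q_{v_3}).$$

By (c), there is an automorphism $U_i^M$ that sends the union of the sets with $v_i=v$ onto $Q_v$, for every $v$. As $M\to\infty$, the law of $(x,U_1^Mx,U_2^Mx,U_3^Mx)$ converges to that of $(x,Y_1,Y_2,Y_3)$. The first marginal is always $\lambda$, so Borel functions of $x$ may be approximated by continuous ones in taking limits. We obtain

$$d(U_1^M+U_2^M+U_3^M,\Phi)\to0,\qquad d(U_i^M,h)\to\mathbb E|Y_i-h(x)|\tag{11}$$

for every Borel map $h$. Taking $x,Y_1,Y_3$ independent shows that the image is dense.

Now fix $U_1,U_2,U_3$ and $0<\varepsilon<1$. Let $\xi$ be independent of $x$, with a Lipschitz density $k$ supported in $\{|\xi|\le\varepsilon\}$. Put $\Delta=\Phi-U_1-U_2-U_3$. The density $q$ of $U_3x+\Delta(x)+\xi$ satisfies

$$q(y)=\int k\big(y-U_3x-\Delta(x)\big)\,dx\le1+\operatorname{Lip}(k)\int|\Delta|.$$

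For all $\Phi$ in a neighborhood of $U_1+U_2+U_3$, we therefore have $(1-\varepsilon)q\le1$ and $\int|\Delta|<\varepsilon$.

For such a $\Phi$, choose independently of $x$ and $\xi$ between two alternatives.

* With probability $1-\varepsilon$, put $Y_1=U_1x-\xi$, $Y_2=U_2x$ and $Y_3=U_3x+\Delta(x)+\xi$.
* With probability $\varepsilon$, take $Y_1$ uniform and $Y_3$ with density $(1-(1-\varepsilon)q)/\varepsilon$, independently of each other and of $x$. Put $Y_2=\Phi(x)-Y_1-Y_3$.

Each $Y_i$ is uniformly distributed, their sum is $\Phi(x)$, and $\mathbb E|Y_i-U_ix|<3\varepsilon$. By (11), $\Phi$ lies in the closure of the image of the $3\varepsilon$-neighborhood of $(U_1,U_2,U_3)$ in the metric $d$. By (a), these neighborhoods form a base of the topology. ∎

*Proof of Theorem 1.* First let $T\in G$. Lemmas 4 and 5 represent $T$ by a word of fixed pattern in System I. The number of its layers (H) and (O) is $2\cdot3\cdot(20\cdot6+38)=948$.

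In a layer (H), use Lemma 6 to write $\psi_p=\sigma_{1p}+\dots+\sigma_{6p}$. The layer is then the product of the six maps $S_k^{-1}AS_k$, where $S_k=(\mathrm{id},\sigma_{k2},\dots,\sigma_{kn})$.

In a layer (O), write the common function as $\sigma_1+\dots+\sigma_6$. The layer is the product of the six maps $S_k^{-1}A^\top S_k$, where $S_k=(\sigma_k,\mathrm{id},\dots,\mathrm{id})$.

Merging adjacent coordinatewise maps gives (1) with $K=5688$ and with automorphisms as activations.

Now let $T$ be nonsingular. There is a positive density $\rho$ such that $T$ carries $\rho\lambda$ to $\lambda$. Apply Lemma 6 to the map $(\log\rho \bmod 1,\,0,\dots,0)$. This gives

$$\log\rho=f_1+\dots+f_6+f_7,$$

where $f_7$ is integer-valued and, for $k\le6$, the function $f_k$ with values in $[0,1)$ is the first coordinate of some $U_k\in G$. By (c), some $U_7\in G$ sends the level sets of $f_7$ onto slabs $I\times\mathscr E^{n-1}$. So for every $k$, $f_k(x)$ is a function of the first coordinate of $U_kx$.

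Let $\mu_k$ be the probability measure with density proportional to $\exp(f_1+\dots+f_k)$. Then $\mu_0=\lambda$ and $\mu_7=\rho\lambda$.

Recall the map of Rosenblatt (1952). Its $p$th coordinate is the conditional distribution function of $y_p$ given $y_1,\dots,y_{p-1}$. For a probability measure with positive density, it is a measure isomorphism onto $(\mathscr E^n,\lambda)$.

In the coordinates $y=U_kx$, the densities of $\mu_{k-1}$ and $\mu_k$ differ by a factor that depends only on $y_1$. Their Rosenblatt maps therefore differ only in the first coordinate. They differ there by composition with an increasing nonsingular bijection $\sigma_k$ of $\mathscr E$.

Any two isomorphisms from $(\mathscr E^n,\mu_k)$ onto $(\mathscr E^n,\lambda)$ differ by an element of $G$. The identity is such an isomorphism for $k=0$, and $T$ is one for $k=7$. Hence

$$T\in G\,\hat\sigma_7\,G\,\hat\sigma_6\cdots G\,\hat\sigma_1\,G.$$

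Represent the eight factors from $G$ as above, and absorb each $\hat\sigma_k$ into an adjacent coordinatewise map. This gives (1) with $K=8\cdot5688=45504$. An automorphism has a volume-preserving representation of this same pattern, obtained by taking seven of the eight factors and all the $\sigma_k$ to be the identity. ∎

*Proof of Corollary 1.* By (c), there is a measure isomorphism $J:\mathscr E^n\to\mathscr E^2$ that keeps the first coordinate. Apply Theorem 1 to $JTJ^{-1}$. Each of its $2K+2$ activations acts on the first coordinate, either directly or after conjugation by the exchange of the two coordinates.

Conjugating back by $J$ turns these activations into maps $\hat\sigma_k$. The remaining factors are elements of $G$ that do not depend on $T$. By Theorem 1, each of them is a volume-preserving network of the form (1). ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathscr E$, $\lambda$ | unit interval $[0,1)$, Lebesgue measure |
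| $G$ | group of volume-preserving automorphisms of $\mathscr E^n$ |
| $Z_N$, $C$ | group of base-$N$ digits, set $Z_N^n$ of cell addresses |
| $Q_u$ | cell with address $u$ |
| $T_\pi$ | cell permutation |
| $G_N$ | automorphisms preserving every cell of level $N$ |
| $F(w)$ | composition of the layers of the word $w$ |
| $\tau_b$ | translation by $b$ |
| $\hat\sigma$ | the map $(\sigma(x_1),x_2,\dots,x_n)$ |
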